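# Model-based RL with Low Witness Rank: The PAC Bound from a Single Determinant

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Sun, Jiang, Krishnamurthy, Agarwal and Langford (2019) that contextual decision processes with low witness rank are PAC-learnable. The proof covers their algorithm and elimination threshold, and gives their bounds on rounds and trajectories. Earlier analyses of optimistic elimination count rounds by following a sequence of ellipsoids or Gram matrices. We instead expand one determinant and apply Hadamard's inequality, without ever factoring the low-rank matrix. We also give a direct proof of their exponential separation between model-based and model-free learning.

## 1 Introduction

Guarantees for optimistic exploration under a low-rank assumption have two parts. The statistical part shows that each round either finds a good policy or exposes an error that earlier rounds missed. The counting part shows that there are few rounds of the second kind. The first part is routine, and the second holds the difficulty.

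The usual way to count is to attach a geometric object to each round and follow its volume. Sun et al. (2019), after Jiang et al. (2017), use minimum-volume enclosing ellipsoids. Later work uses regularized Gram matrices and the elliptical potential lemma (Du et al., 2021; Jin et al., 2021). Is any such round-by-round bookkeeping needed? We show that it is not:

> *The rounds of the algorithm index a nearly triangular matrix of low rank, and one determinant shows that such a matrix has few rows.*

Our contributions are as follows.

1. We prove the witness-rank guarantee of Sun et al. (Theorem 2). Appendix A contains the entire proof. Its only outside ingredients are the inequalities of Hadamard, Hoeffding and Bernstein.
2. We prove their separation theorem (Theorem 4) directly, without a general guarantee for factored MDPs or a bandit lower bound.

One caveat concerns a sign. Sun et al. print their Bellman domination assumption without an absolute value, although their proof needs one. We include it, and show that the theorem is false without it (Proposition 3). The printed assumption still gives the same sample complexity after a small enlargement of the test class (Section 5.3).

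## 2 Preliminaries

We use the setting of Sun et al. (2019).

**Notation.** We write $[H]=\{1,\dots,H\}$. Logarithms are natural and lengths are Euclidean.

### 2.1 Basic Definitions

A contextual decision process has horizon $H$, layered contexts $\mathcal X_1,\dots,\mathcal X_{H+1}$ and $K$ actions. An episode starts at $x_1\sim P_0$. A model $M$ specifies the law $M_{x,a}$ of the reward $r\in[0,1]$ and next context $x'$ when action $a$ is taken in context $x$. As in the original analysis, all models share $P_0$ and have total reward at most $1$.

The environment is a model $M^\star$. We write $v^\pi$ for the expected total reward of a policy $\pi$ in the environment, and $v^\star=\max_\pi v^\pi$. The notation $x_h\sim\pi$ means that $x_h$ is reached by running $\pi$ in the environment.

### 2.2 Model Class

The learner is given a finite class $\mathcal M$. Each $M\in\mathcal M$ has optimal value functions $Q_M,V_M$ with values in $[0,1]$, where $V_M=0$ on $\mathcal X_{H+1}$. Its greedy policy $\pi_M$ breaks ties by a fixed order on actions. Its predicted value is $v_M=\mathbb E_{x_1\sim P_0}V_M(x_1)$.

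**Assumption 1 (Realizability).** $M^\star\in\mathcal M$.

## 3 Why a Determinant?

Suppose that $B_{st}$ measures the error of the model chosen in round $s$ or $t$, as follows: column $t$ is the model chosen in round $t$, and row $s$ is the test made in round $s$. A chosen model has passed all earlier tests, and it fails its own. With exact tests, $B$ is therefore triangular with nonzero diagonal, so the number of rounds is at most the rank. The following lemma extends this observation to noisy tests.

**Lemma 1.** *Let $d\ge1$ and $0<\eta\le b$. Let $B$ be a real $m\times m$ matrix of rank at most $d$, with entries in $[-b,b]$, such that*

$$|B_{st}|\le\eta\quad\text{for } s<t,\qquad |B_{tt}|\ge 5.5\,\eta\sqrt d\quad\text{for all } t.$$

*Then $m\le d\log(b/\eta)/\log(5/3)$.*

The proof is in Appendix A. Deleting the small entries leaves a triangular matrix, whose determinant is large. The same matrix is a low-rank matrix minus a small one, so its determinant is small. A preliminary diagonal rescaling keeps the small entries from accumulating as $m$ grows. Section 7 discusses earlier results of this type.

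## 4 Model Misfit and Bellman Error

Let $\mathcal F$ be a class of test functions $f(x,a,r,x')$. For $M,M'\in\mathcal M$ and $h\in[H]$, draw $x\sim\pi_M$ at level $h$, set $a=\pi_{M'}(x)$, and draw $(r,x')\sim M^\star_{x,a}$. The *witnessed model misfit* and the *average Bellman error* are

$$\mathcal W(M,M',h)=\max_{f\in\mathcal F}\ \mathbb E\big[(M'f)(x,a)-f(x,a,r,x')\big],$$

$$\mathcal E_B(M,M',h)=\mathbb E\big[V_{M'}(x)-r-V_{M'}(x')\big],$$

where $(M'f)(x,a)$ is the mean of $f(x,a,\cdot,\cdot)$ under $M'_{x,a}$. In particular, $\mathcal W(M,M^\star,h)=0$.

**Assumption 2 (Bellman domination).** The class $\mathcal F$ is finite and closed under negation, every $f\in\mathcal F$ has $\|f\|_\infty\le2$, and $|\mathcal E_B(M,M',h)|\le\mathcal W(M,M',h)$ for all $M,M',h$.

**Example.** The last inequality holds whenever $\mathcal F$ contains $\pm(r+V_M(x'))$ for every $M\in\mathcal M$. This is the sufficient condition that Sun et al. propose.

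## 5 The Model-based Algorithm

We recall the algorithm and complexity measure of Sun et al., and then state their guarantee.

### 5.1 Algorithm

**Algorithm 1.** Start with $\mathcal M_0=\mathcal M$. In round $t=1,2,\dots$:

1. Choose $M^t\in\arg\max_{M\in\mathcal M_{t-1}}v_M$, and let $\pi^t=\pi_{M^t}$.
2. Run $\pi^t$ for $n_e$ episodes. Let $\hat v^t$ be the average total reward. For each $h$, let $\hat{\mathcal E}^t_h$ be the average of $V_{M^t}(x_h)-r_h-V_{M^t}(x_{h+1})$.
3. If $|\hat v^t-v_{M^t}|\le\epsilon/2$, stop and return $\pi^t$. Otherwise choose a level $h_t$ with $\hat{\mathcal E}^t_{h_t}\ge\epsilon/(4H)$, and fail if there is none.
4. Collect $n$ fresh transitions $(x_i,a_i,r_i,x_i')$ at level $h_t$, with $x_i\sim\pi^t$ and $a_i$ uniform. Compute
$$\hat{\mathcal W}^t(M)=\max_{f\in\mathcal F}\frac1n\sum_{i=1}^nK\,\mathbf 1\{a_i=\pi_M(x_i)\}\big[(Mf)(x_i,a_i)-f(x_i,a_i,r_i,x_i')\big].$$
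5. Set $\mathcal M_t=\{M\in\mathcal M_{t-1}:\hat{\mathcal W}^t(M)\le\phi\}$.

### 5.2 Witness rank

Fix $\kappa\in(0,1]$ and $\beta>0$. The *witness rank* $\mathrm W_\kappa$ is the least $d$ for which every level $h$ has a matrix $A_h\in\mathbb R^{\mathcal M\times\mathcal M}$ with

$$\kappa\,\mathcal E_B(M,M',h)\le A_h(M,M')\le\mathcal W(M,M',h)\qquad\text{for all }M,M',\tag{1}$$

and with a factorization $A_h(M,M')=\langle\zeta_h(M),\chi_h(M')\rangle$ in $\mathbb R^d$ satisfying $\|\zeta_h(M)\|\,\|\chi_h(M')\|\le\beta$.

We use only the following consequences. The last one follows from (1) and Assumption 2.

$$\operatorname{rank}A_h\le \mathrm W_\kappa,\qquad |A_h(M,M')|\le\beta,\qquad A_h(M,M)\ge\kappa\,\mathcal E_B(M,M,h),\qquad |A_h(M,M')|\le\mathcal W(M,M',h).\tag{2}$$

### 5.3 Sample complexity results

For $\epsilon,\delta,\kappa\in(0,1]$, set

$$\phi=\frac{\kappa\epsilon}{48H\sqrt{\mathrm W_\kappa}},\qquad T=\frac{H\,\mathrm W_\kappa\log(\beta/2\phi)}{\log(5/3)},\qquad N=\lfloor T\rfloor+1.$$

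As in the original statement, it is understood that $\mathrm W_\kappa\ge1$ and $\beta\ge2\phi$, so that $\phi$ is defined and $T\ge0$.

**Theorem 2 (Sun et al., 2019).** *Under Assumptions 1 and 2, run Algorithm 1 with*

$$n_e=\Big\lceil5\Big(\frac{48H}{\epsilon}\Big)^2\log\frac{8HN}{\delta}\Big\rceil,\qquad n=\Big\lceil\frac{33K}{\phi^2}\log\frac{4N|\mathcal M||\mathcal F|}{\delta}\Big\rceil.$$

*With probability at least $1-\delta$, it stops after at most $T$ elimination rounds and returns a policy $\pi$ with $v^\pi\ge v^\star-\epsilon$. The number of trajectories is then at most*

$$N(n+n_e)=\tilde O\!\left(\frac{H^3\,\mathrm W_\kappa^2\,K}{\kappa^2\epsilon^2}\log\frac{T|\mathcal M||\mathcal F|}{\delta}\right).$$

The proof is in Appendix A.

**Comparison with earlier proofs.** Our statistical part is that of Sun et al. The difference lies in what the counting part requires.

| Argument | Ingredients of the counting part |
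|---|---|
| Volumetric (Jiang et al., 2017; Sun et al., 2019) | A factorization, a sequence of minimum-volume ellipsoids, and Todd's (1982) formula for an ellipsoid cut by a slab |
| Elliptical potential (Du et al., 2021; Jin et al., 2021; Milo, 2026) | A factorization, a sequence of regularized Gram matrices, their inverses, Cauchy–Schwarz in the induced dual norms, and the rank-one determinant update |
| Lemma 1 | A diagonal rescaling, linearity of the determinant in its columns, and Hadamard's inequality |

**Removing the norm parameter.** Since $\mathcal W\le4$, every matrix satisfying (1) has entries in $[-4,4]$. The same proof therefore works with $\beta=4$ and with ordinary matrix rank in the definition of $\mathrm W_\kappa$. Up to a logarithm, one can also get this from the original theorem by using John's theorem to choose the factorization.

**The one-sided assumption.** Suppose only that $\mathcal E_B\le\mathcal W$, as printed in Sun et al. Add the at most $2|\mathcal M|$ functions $\pm(r+V_M(x'))$ to $\mathcal F$. Then Assumption 2 holds, the matrices $A_h$ still satisfy (1), and $\log(|\mathcal M||\mathcal F|)$ keeps its order. Theorem 2 thus gives the same sample complexity with the same $\phi$ and $T$.

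Some such step is unavoidable. The original proof applies a lemma about two-sided slabs to a one-sided bound on $A_h$, and the following result shows that no other proof can avoid the issue.

**Proposition 3.** *If $|\mathcal E_B|\le\mathcal W$ is weakened to $\mathcal E_B\le\mathcal W$, then for every $H\ge2$ there is an instance with*

$$K=|\mathcal F|=2,\quad |\mathcal M|=2^{H-1}+1,\quad \kappa=1,\quad \beta=\sqrt H,\quad \mathrm W_\kappa\le H,\quad \epsilon=\frac1{2(H-1)},$$

*on which Algorithm 1 runs for at least $2^{H-1}$ rounds, whatever the sample sizes.*

The proof is in Appendix B.

## 6 Case Study: The Exponential Separation

Sun et al. call an algorithm *model-free* for a class $\mathcal G$ if it sees a context $x$ only through the profile $(g(x,a))_{g\in\mathcal G,\,a}$. Their comparison takes $\mathcal G=\{Q_M,\pi_M:M\in\mathcal M\}$ and uses the following family of factored MDPs.

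Let $D=H-2\ge1$, and let the actions be $\pm1$. A context consists of its level and a vector $z\in\{-1,0,1,2\}^D$, initially zero. There is one model $M_p$ for each $p\in\{\pm1\}^D$:

- At level $h\le D$, the action is written into $z_h$.
- At level $H-1$, each coordinate with $z_i\ne p_i$ is replaced by $2$.
- At level $H$, the reward is $1$ if no coordinate equals $2$, and the episode ends.

All other rewards are zero, and actions at the last two levels have no effect. The models share one reward function, and each has optimal value $1$.

The *factored variant* of Algorithm 1 omits the weight $K\mathbf 1\{\cdot\}$ in step 4. Its test functions are all sums $\sum_ig_i(z_i,a,h,z_i')$ in which each $g_i$ takes values in $\{\pm1\}$.

**Theorem 4 (Sun et al., 2019, with explicit bounds).** *Let $\mathcal M=\{M_p\}$ and $\epsilon\in(0,1]$.*

1. *For any $n,n_e\ge1$ and $0\le\phi<2$, the factored variant returns an optimal policy within $2n_e+n$ trajectories, on every member of the family.*
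2. *For every model-free algorithm that uses at most $k$ trajectories, some member of the family satisfies $\Pr[v^{\hat\pi}\ge v^\star-1/2]\le(k+2)/2^{H-2}$, where $\hat\pi$ is the returned policy.*

Three trajectories thus suffice for the model-based algorithm, while a model-free algorithm with $o(2^H)$ trajectories fails with probability $1-o(1)$. The proof is in Appendix C.

## 7 Related Work

The algorithm, the witness rank, the terminate-or-explore argument and the family in Section 6 are all due to Sun et al. (2019). They build on Jiang et al. (2017), and both papers explain the noiseless case through linear independence.

Du et al. (2021) simplified this style of analysis, for a related algorithm, using the elliptical potential lemma from linear bandits. The same lemma underlies the eluder dimension bound for linear classes (Russo and Van Roy, 2013; Jin et al., 2021). In its usual form it compares the current error with the sum of squares of all earlier errors, which would call for a logarithmically smaller threshold $\phi$ here. Other algorithms attain better rates under witness-rank conditions (Agarwal and Zhang, 2022; Chen et al., 2022). Those results do not cover Algorithm 1, and we do not reprove them.

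On the linear-algebra side, Lemma 1 is a triangular relative of Alon's (2009) rank bound for perturbed identity matrices. Two earlier results are closest.

- Indyk et al. (2020, Lemma 4.3) prove a triangular version that loses a logarithm in the ratio of the diagonal to the small entries. As we recall it, their proof compares the determinant of the triangular part with its singular values, so we credit them with the idea of deleting the small triangle.
- Milo (2026) removes that loss using an elliptical potential with geometric weights. His inequality (3) implies Lemma 1 with a better constant, and diagonal rescaling appears in his tightness construction.

Bisain et al. (2023) also bound the determinant of a matrix with a large low-rank component, in the study of Gaussian elimination. We therefore claim no novelty for the statement of Lemma 1. Our contribution is its proof by rescaling and column expansion, and the resulting proof of Theorem 2.

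## 8 Discussion

With exact tests, optimistic elimination ends because a triangular matrix with nonzero diagonal has nonzero determinant. The same reason, made quantitative by Hadamard's inequality, handles noisy tests at the original threshold. The counting argument uses only the properties in (2), so it is available to other elimination algorithms whose tests control the entries of a low-rank matrix.

## Appendix A. Proof of Theorem 2

We use three classical inequalities. In the last two, $\bar Z$ is the mean of $k$ independent copies of $Z$.

- **Hadamard.** The absolute value of a determinant is at most the product of the lengths of its columns.
- **Hoeffding.** If $Z$ lies in an interval of length $\ell$, then $\Pr[|\bar Z-\mathbb EZ|>u]\le2\exp(-2ku^2/\ell^2)$.
- **Bernstein.** If $\operatorname{Var}Z\le\sigma^2$ and $|Z-\mathbb EZ|\le c$, then $\Pr[|\bar Z-\mathbb EZ|>u]\le2\exp\big(-ku^2/(2\sigma^2+2cu/3)\big)$.

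**Proof of Lemma 1.** Let $\rho=\sqrt{1+1/d}$, so that $\sum_{j\ge1}\rho^{-2j}=d$ and $\rho^d\le\sqrt e<1.65$. Define

$$C_{st}=\frac{\rho^{\,s-t}B_{st}}{\eta\sqrt d},$$

and let $E$ be the part of $C$ strictly above the diagonal. By the geometric sum, every column of $E$ has length at most $1$. Since $s-t\le m-1$, the same sum shows that every column of $C$ has length at most $L=\rho^mb/\eta\ge1$.

Expand $\det(C-E)$ by linearity in each column. This gives $2^m$ determinants, each taking some columns from $C$ and the rest from $-E$. Scaling rows and columns preserves rank, so a term with more than $d$ columns from $C$ is zero. By Hadamard's inequality, every other term has absolute value at most $L^d$. But $C-E$ is triangular with diagonal entries of absolute value at least $5.5$. Hence

$$5.5^m\le|\det(C-E)|\le2^mL^d\le3.3^m\,(b/\eta)^d,$$

that is, $(5/3)^m\le(b/\eta)^d$. ∎

Put $\alpha=\epsilon/(48H)$ and $d=\mathrm W_\kappa$, so that $\kappa\alpha=\phi\sqrt d$.

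**Lemma 5 (Deviation bounds).** *With probability at least $1-\delta$, all estimates computed in rounds $t\le N$ satisfy*

$$|\hat v^t-v^{\pi^t}|\le\alpha,\qquad|\hat{\mathcal E}^t_h-\mathcal E_B(M^t,M^t,h)|\le\alpha,\qquad|\hat{\mathcal W}^t(M)-\mathcal W(M^t,M,h_t)|\le\phi.$$

**Proof.** Each batch is i.i.d. given everything that precedes it. Step 2 computes $H+1\le2H$ averages, each of variables in an interval of length $3$. By Hoeffding's inequality, the probability that any of them errs by more than $\alpha$ is at most $4He^{-2n_e\alpha^2/9}\le\delta/(2N)$.

In step 4, fix $M$ and $f$. The mean of a summand $Z$ is the expectation corresponding to $f$ in the definition of $\mathcal W(M^t,M,h_t)$. Also $|Z|\le4K$ and $\Pr[Z\ne0]\le1/K$, so $\operatorname{Var}Z\le16K$ and $|Z-\mathbb EZ|\le8K$. Since $\phi\le1/48$, Bernstein's inequality bounds the probability that any of these averages errs by more than $\phi$ by $2|\mathcal M||\mathcal F|e^{-n\phi^2/(33K)}\le\delta/(2N)$. Maximizing over $f$ preserves the error bound. A union bound over the $N$ rounds finishes the proof. ∎

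**Proof of Theorem 2.** Work on the event of Lemma 5, and consider rounds $t\le N$. The true model has zero misfit, so it is never eliminated. Therefore $v_{M^t}\ge v^\star\ge v^{\pi^t}$.

*If round $t$ stops,* then $v^{\pi^t}\ge v_{M^t}-\epsilon/2-\alpha\ge v^\star-\epsilon$, as required.

*If round $t$ does not stop,* then telescoping the definition of $\mathcal E_B$ gives

$$\sum_{h=1}^H\mathcal E_B(M^t,M^t,h)=v_{M^t}-v^{\pi^t}=|v_{M^t}-v^{\pi^t}|>\epsilon/2-\alpha\ge23H\alpha.$$

Some level thus has $\hat{\mathcal E}^t_h\ge22\alpha$. This exceeds the threshold $\epsilon/(4H)=12\alpha$, so $h_t$ exists. Whichever $h_t$ is chosen, $\mathcal E_B(M^t,M^t,h_t)\ge11\alpha$, and (2) gives

$$A_{h_t}(M^t,M^t)\ge11\kappa\alpha=5.5\,(2\phi)\sqrt d.\tag{3}$$

Moreover, $M^t$ survived every round $s<t$, so (2) also gives

$$|A_{h_s}(M^s,M^t)|\le\mathcal W(M^s,M^t,h_s)\le\hat{\mathcal W}^s(M^t)+\phi\le2\phi.\tag{4}$$

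*Counting rounds.* Fix $h$, and form the matrix $B_{st}=A_h(M^s,M^t)$, indexed by the non-stopping rounds up to $N$ that chose level $h$. By (2), (3) and (4), it satisfies Lemma 1 with $\eta=2\phi$ and $b=\beta$. So there are at most $T/H$ such rounds.

Summing over $h$, at most $T$ of the first $N$ rounds are non-stopping. Since $N>T$, the algorithm stops by round $N$. Each round uses at most $n+n_e$ trajectories. ∎

## Appendix B. Proof of Proposition 3

Let $D=H-1$, let the actions be $\pm1$, and let each context record the earlier actions. Rewards are zero before level $H$. At a level-$H$ context $p\in\{\pm1\}^D$, the true model pays $1/2$. For each $q\in\{\pm1\}^D$, the model $M_q$ has the same transitions and pays $1/2+c(p,q)$, where

$$c(p,q)=\frac{1-\#\{i:p_i\ne q_i\}}{2D}=\Big\langle(1,p),\ \frac{(2-D,\,q)}{4D}\Big\rangle.$$

Then $c(q,q)=\epsilon$, and $-1/2\le c(p,q)\le0$ for $p\ne q$. Hence $\pi_{M_q}$ leads to $q$. Take $\mathcal F=\{\pm\max(r-1/2,0)\}$.

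If $\pi_M$ leads to $p$, then $\mathcal E_B(M,M_q,H)=c(p,q)$ and $\mathcal W(M,M_q,H)=\max(c(p,q),0)$. All other Bellman errors and misfits vanish, so $\mathcal E_B\le\mathcal W$. The two displayed vectors have lengths $\sqrt H$ and at most $1$. Taking $A_h=\mathcal E_B(\cdot,\cdot,h)$ shows that $\mathrm W_1\le H$ with $\beta=\sqrt H$.

While any $M_q$ survives, the algorithm chooses one of them, since each predicts value $1/2+\epsilon$. It observes value $1/2$ and does not stop. It then samples at context $q$, where every other model has empirical misfit exactly zero. Each round therefore removes at most one of the $2^D$ models $M_q$. ∎

## Appendix C. Proof of Theorem 4

**The model-based algorithm.** Let $M_p$ be the environment, and let $M_q$ be chosen in round 1. If $q=p$, the algorithm stops with an optimal policy. Otherwise it observes reward $0$, while $V_{M_q}$ equals $1$ along the trajectory through level $H-1$ and $0$ at level $H$. Thus $h_1=H-1$, and every sampled transition starts at $z=q$.

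The model $M_p$ predicts this transition exactly and survives. For $p'\ne p$, choose $i$ with $p'_i\ne p_i$. Exactly one of these two signs equals $q_i$, so $M_{p'}$ predicts coordinate $i$ wrongly. Let $g_i$ be $+1$ on its prediction and $-1$ elsewhere, and let the other $g_j$ be constant. This test gives empirical misfit at least $2>\phi$. Only $M_p$ survives, and round 2 returns an optimal policy.

**Model-free algorithms.** We may assume $k<2^D$. As Sun et al. observe, the profiles hide the useful information. Before level $H$, the context depends only on the actions taken. At level $H$, every $Q_M(x,\cdot)$ equals the reward at $x$, so the profile is determined by that reward.

Fix the algorithm's random seed, and consider the run in which every episode receives reward $0$. This run does not depend on $p$. It plays at most $k$ strings in $\{\pm1\}^D$ and returns a policy $\hat\pi$. Unless $p$ is one of those strings, the run on $M_p$ is identical to it.

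The value of $\hat\pi$ in $M_p$ is the probability that its first $D$ actions spell $p$. These probabilities sum to $1$ over $p$, so at most two of them reach $1/2$. For each seed, the algorithm therefore succeeds on at most $k+2$ of the $2^D$ models. Averaging over the seed and a uniform $p$ proves the claim. ∎
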